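# The Value of Planning in Generalized Linear Bandits with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with memory, regret is measured against the best action sequence, but the size of this benchmark does not appear to have been studied. We determine it for the memory matrix $(I+\sum_{s=1}^m x_{t-s}x_{t-s}^\top)^\gamma$, up to factors depending only on $\gamma$. Let $d$ be the dimension and $D=\min\{d,m\}$. Under rotting on the unit ball, the optimal reward per round has the same order as in a one-dimensional problem with memory $m/D$. For $\gamma<-1/2$ it is $\Theta(\sqrt{D/m})$, while greedy and i.i.d. policies earn $O(1/\sqrt m)$. In particular, it does not decay with the memory length when $d\ge m$. Under rising with a symmetric set of unit-norm actions, oracle greedy is exactly optimal for $\gamma\ge1/2$, and its worst-case approximation ratio is $\Theta(D^{1/2-\gamma})$ for $0<\gamma<1/2$. The lower bounds come from an explicit cyclic policy built on a binary tree. The upper bounds come from a sliding-window elliptical potential inequality with no logarithmic factor.

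## 1. Introduction

A recommender changes its user: repeated exposure can cause boredom or build a habit. Clerici et al. (2024) model both effects by multiplying the preference vector by a power $\gamma$ of the regularized Gram matrix of the last $m$ actions. Negative exponents describe rotting and positive exponents describe rising. Ann et al. (2026) improved the regret in this model from $\widetilde O(T^{3/4})$ to $\widetilde O(\sqrt T)$ and extended it to generalized linear rewards. Liu and Jia (2026) then showed that memory contributes only an additive term.

These results show that a learner can approach the optimal reward $\mathrm{OPT}(T)$. They do not say how large that reward is. Under rotting, the bound they use is a constant per round, whereas simple policies earn a reward that vanishes as $m$ grows. This leads to our first question: *How much reward can a planner sustain against a user with a long satiation memory?*

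Since the user likes only one direction, one might expect the other directions to be useless. This is correct for i.i.d. policies. For $\gamma=-1$, it is also correct for every policy during the first $m$ rounds. It fails once actions start to leave the window. By timing these departures, a planner can turn the effective preference toward one fresh direction after another.

Under rising, the preferred action reinforces itself, so planning may appear unnecessary. Clerici et al. remark that optimal policies are stationary when the initial memory matrix is the identity. The rising counterexample to greedy of Ann et al. uses a singular initial matrix. Our second question is: *With the identity initialization, when is greedy optimal, and how much can it lose otherwise?*

Our contributions are as follows.

- We determine the order of the optimal reward on the unit ball for all $\gamma<0$, $m$ and $d$ (Theorem 1).
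- For every $\gamma\ne0$, we determine the largest factor by which memory can raise the optimal reward on a symmetric action set (Theorem 2). This identifies $\gamma=1/2$ as the threshold for optimality of greedy (Corollary 1).
- We give an explicit cyclic policy attaining these rates. For linear rotting rewards on the ball, it yields a learner that earns a constant fraction of $\mathrm{OPT}(T)$ without a maximization oracle (Corollary 2).
- We extend the generalized elliptical potential lemma of Carpentier et al. (2020) to sliding windows, for all powers and at no loss in order (Theorem 3).

## 2. Preliminaries

**Notations.** We write $\mathcal B_d$ for the Euclidean unit ball, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\sigma_j$ for the $j$-th largest singular value. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors depending only on $\gamma$. Throughout, $m,d\ge1$, $D=\min\{d,m\}$ and $k=m/D$. A *window* is a set of at most $m$ consecutive rounds.

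### 2.1 Generalized Linear Bandits with Memory

In round $t$ the agent plays $x_t\in\mathcal X$, with $x_t=0$ for $t\le0$. Define

$$S_t=\sum_{s=t-m}^{t-1}x_sx_s^\top,\qquad S_t^+=S_t+x_tx_t^\top,\qquad V_t=I+S_t .$$

The reward $y_t$ has conditional mean $\mu(z_t)$, where $z_t=x_t^\top V_t^\gamma\theta^*$ is the *score*. The benchmark is $\mathrm{OPT}(T)=\max_{x_1,\dots,x_T\in\mathcal X}\sum_t\mu(z_t)$. *Oracle greedy* knows $\theta^*$ and maximizes the current score in each round.

**Assumption 1 (Actions).** The set $\mathcal X\subset\mathcal B_d$ is nonempty, closed and symmetric, and $\|\theta^*\|=1$.

**Assumption 2 (Link function).** We have $0<l_\mu\le\dot\mu\le U_\mu$ on $[-R,R]$, where $R=(m+1)^{\max\{\gamma,0\}}$.

Any other nonzero norm of $\theta^*$ can be absorbed into the link.

### 2.2 The Value of an Instance

Define the *value*

$$Z(T)=\max_{x_1,\dots,x_T\in\mathcal X}\frac1T\sum_{t=1}^T|z_t| .$$

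Negating $x_t$ negates $z_t$ and changes no memory matrix. Hence

$$l_\mu Z(T)\le \frac{\mathrm{OPT}(T)}T-\mu(0)\le U_\mu Z(T). \tag{1}$$

For the identity link, $\mathrm{OPT}(T)=TZ(T)$. We state our bounds for $Z(T)$, and (1) transfers them to every link.

## 3. Main Results

### 3.1 Optimal Value under Rotting

For $\alpha>0$ and $y\ge1$, let

$$\psi_\alpha(y)=\begin{cases}y^{-\alpha},&\alpha<1/2,\\ \sqrt{\log(ey)/y},&\alpha=1/2,\\ y^{-1/2},&\alpha>1/2.\end{cases}$$

The function $\psi_\alpha(y)$ is nonincreasing, and $\sqrt y\,\psi_\alpha(y)$ is nondecreasing.

**Theorem 1 (Value under rotting).** Let $\gamma=-\alpha<0$ and $\mathcal X=\mathcal B_d$. For all $m$, $d$ and $T\ge2m$,

$$Z(T)\asymp\psi_\alpha\!\left(\frac m{\min\{d,m\}}\right).$$

Simple policies, by comparison, do not benefit from the dimension.

**Proposition 1 (Dimension-free baselines).** Let $\gamma=-\alpha<0$ and $\mathcal X=\mathcal B_d$.

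1. Oracle greedy has $z_t=(m+1)^{-\alpha}$ for $t>m$.
2. If the actions are i.i.d., then $\mathbb E|z_t|\lesssim m^{-\min\{\alpha,1/2\}}$ for $t>m$, with an additional factor $\log(em)$ when $\alpha=1/2$.
3. If $\alpha=1$, then $Z(m)\le\sqrt{2/m}$.

**Discussion of Theorem 1.** The dimension divides the effective memory length. For $\alpha>1/2$, planning beats the best i.i.d. policy by a factor of order at least $\sqrt D$. When $d\ge m$, a constant reward per round can be sustained for every fixed $\gamma<0$.

The effect begins abruptly. With $\gamma=-1$, $d\ge m$ and the identity link,

$$\mathrm{OPT}(m)\le\sqrt{2m},\qquad\text{whereas}\qquad \mathrm{OPT}(2m)\asymp m .$$

### 3.2 General Action Sets and Oracle Greedy

Let $\rho(\mathcal X)=\max_{x\in\mathcal X}x^\top\theta^*$. This is the value of the same instance without memory.

**Theorem 2 (Amplification by memory).** For all $m$, $d$ and $T\ge2m$,

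$$\sup_{\mathcal X}\frac{Z(T)}{\rho(\mathcal X)}\asymp\begin{cases}\sqrt D,&\gamma<0,\\ m^\gamma D^{1/2-\gamma},&0<\gamma<1/2,\\ m^\gamma,&\gamma\ge1/2.\end{cases}$$

The supremum is over action sets satisfying Assumption 1 with $\rho(\mathcal X)>0$. The lower bounds hold with $O(d)$ actions, which can be taken to be unit vectors when $\gamma>0$.

**Corollary 1 (Threshold for oracle greedy).** Consider action sets of unit vectors satisfying Assumption 1 with $\rho(\mathcal X)>0$.

1. If $\gamma\ge1/2$, oracle greedy attains $\mathrm{OPT}(T)$ for every $T$ and every increasing link.
2. If $0<\gamma<1/2$, $T\ge2m$ and the link is the identity, the worst-case ratio of $\mathrm{OPT}(T)$ to the reward of oracle greedy is of order $D^{1/2-\gamma}$.

**Discussion of Theorem 2.** A rotting memory matrix is a contraction, yet it can raise the optimal reward by a factor of order $\sqrt D$. It does so by turning the preference toward available actions that were worthless without memory.

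Under rising, this mechanism competes with repetition of the best action, which gains a factor $(m+1)^\gamma$. Repetition is optimal for all $m$, $d$ and all sets in Corollary 1 exactly when $\gamma\ge1/2$. For weaker rising, greedy can have linear regret even with the identity initialization.

### 3.3 Algorithm: TreeSweep

TreeSweep is a cyclic policy in the sense of Clerici et al. It repeats a block of $m+L$ actions whose first $m$ actions prepare the memory.

**Parameters.** Set $K=640$ if $\gamma>0$, and $K=\max\{640,\lceil20\cdot8^{1/\alpha}\rceil\}$ if $\gamma=-\alpha<0$. Suppose that $D\ge1000K$. Smaller $D$ is handled by a one-dimensional block in Appendix C. Let $H\ge1$ be the largest integer with $2^H\le D/(500K)$, and put

$$q=\lfloor m/D\rfloor,\qquad N=Kq .$$

Take a complete binary tree with $H$ levels, and let $\ell(v)$ be the level of node $v$. Leaves have level $1$ and the root $o$ has level $H$. Choose orthonormal vectors $e_\star=\theta^*$, $e_\circ$, and $e_v$ for every node $v$. This uses $2^H+1\le d$ dimensions.

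> **Algorithm 1: TreeSweep**
>
> **Input:** amplitudes $\xi_1,\dots,\xi_q\in(0,1]$.
>
> 1. Traverse the tree depth first, building lists PREP and SWEEP of a common length $L$.
>    - On entering $v$, append $N\ell(v)^4$ copies of $e_v$ to PREP and as many zeros to SWEEP.
>    - Between entering and leaving a leaf $w$, append $q$ zeros to PREP and the *harvest actions* $\xi_1e_w,\dots,\xi_qe_w$ to SWEEP.
>    - On leaving $v$, append $N\ell(v)^4$ zeros to PREP and as many copies of $e_v$ to SWEEP.
> 2. Build a list LINKS.
>    - For each internal node $v$ of level $\ell$ with children $v',v''$, include $N\ell^4$ copies of the unit vector along $\ell e_v-(\ell-1)(e_{v'}+e_{v''})$.
>    - Include $2^{H+1}N$ copies of $j_\star=2^{-(H+1)/2}(e_\star-He_o)$.
> 3. Play PREP, then LINKS, then zeros until $m$ rounds have passed. Then play SWEEP. Repeat this step.

**How the block works.** Associate with a vector $u$ the flows $\phi_v=\ell(v)e_v^\top u$ and $\phi_\star=e_\star^\top u$. In the quadratic form $u^\top S_tu$, LINKS penalizes violations of flow conservation. The copies of $e_v$ act as a gate that penalizes flow through $v$.

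During SWEEP, the gate at $v$ leaves the window when the traversal enters $v$, and is restored when the traversal leaves. While a leaf is harvested, the only flow of zero cost before the harvest runs from $e_\star$ to that leaf. The memory matrix therefore couples these two directions. The level weights keep this coupling, the normalized spectral gap and the normalized cost per leaf all of constant order.

The block needs only a rough estimate of $\theta^*$.

**Corollary 2 (Learning without an oracle).** Let $\gamma=-\alpha<0$ and $\mathcal X=\mathcal B_d$, with the identity link and conditional noise variance at most $1$. Put $T_0=d\lceil4d(2+m/d)^{2\alpha}\rceil$. There is a learner that knows $m$ and $\gamma$ but not $\theta^*$, uses $O(d)$ arithmetic operations per round, and satisfies

$$\mathbb E\sum_{t\le T}y_t\gtrsim\mathrm{OPT}(T)\qquad\text{for all }T\ge2T_0+4m .$$

### 3.4 Elliptical Potentials over a Sliding Window

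Under rotting, $|z_t|\le\|V_t^{-\alpha}x_t\|$. The upper bound in Theorem 1 thus follows from a bound on the memory-dependent features.

**Theorem 3 (Sliding-window potential).** For every sequence in $\mathcal B_d$, every window $J$ and every $\lambda\ge1$,

$$\sum_{t\in J}\|(\lambda I+S_t)^{-1}x_t\|^2\le\frac{80d}\lambda. \tag{2}$$

Moreover, for each $\alpha>0$ there is a constant $C_\alpha$ such that

$$\sum_{t\in J}\|V_t^{-\alpha}x_t\|^2\le C_\alpha\, m\,\psi_\alpha(m/D)^2. \tag{3}$$

**Discussion of Theorem 3.** The usual sliding-window argument deletes the actions preceding $J$ and appeals to operator monotonicity. This fails for $\alpha>1/2$, because $V\mapsto V^{-2\alpha}$ does not reverse the matrix order. Bounding $V^{-2\alpha}$ by $V^{-1}$ instead loses a factor $\log(ek)$.

We keep the old actions, and split the Gram matrix into an increasing part and a decreasing part. Their interaction is a triangular truncation of a matrix of bounded trace norm, so its singular values decay like $1/j$. This replaces the logarithm by $\frac1d\sum_{j\le d}\log(d/j)\le1$. By Theorem 1, the order in (3) is optimal.

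## 4. Conclusion

We determined the order of the optimal reward in rotting bandits with memory on the ball, the largest amplification that memory can produce, and the exponents for which greedy is optimal under rising.

Our constants are large and have not been optimized, so the separations are asymptotic. TreeSweep also relies on knowing when actions expire. Finding the sharp constants, and the value when $m$ is known only approximately, remain open.

---

## Appendix A. Related Work

**Bandits with memory.** Clerici et al. (2024) and Ann et al. (2026) show by examples that greedy can have linear regret. Liu and Jia (2026) give near-optimal regret bounds for arbitrary bounded memory maps. These works do not determine the order of the optimal reward. For rested rising bandits without cross-arm effects, Heidari et al. (2016) show that a constant action is optimal. Corollary 1 identifies when this conclusion survives cross-arm effects.

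**Elliptical potentials.** Carpentier et al. (2020) prove the analogue of (3) when no action expires, with the same three regimes. The deletion argument for sliding windows appears in Cheung et al. (2019) and Russac et al. (2019). These ideas already give (3) for $\alpha\le1/2$. The new parts of Theorem 3 are (2) and the range $\alpha>1/2$. The scalar amplitudes in Lemma 3 follow the tightness examples of Carpentier et al. and Li et al. (2019).

**Steklov's problem.** Take $\gamma=-1$ and a complex sequence $x_t=(\sqrt{\nu_j}\,\zeta_j^t)_{j\le d}$ with $|\zeta_j|=1$. For $t>m$, the coordinates of $V_t^{-1}x_t$ have moduli $\sqrt{\nu_j}\,|P_m(\zeta_j)|$. Here $P_m$ is the monic orthogonal polynomial of degree $m$ for normalized arc length plus $\sum_j\nu_j\delta_{\zeta_j}$.

Steklov conjectured that orthonormal polynomials stay bounded when the weight is bounded below. Rakhmanov (1979) disproved this, and Aptekarev et al. (2016) showed that the extremal growth is of order $\sqrt m$. Their theorem is the stationary counterpart of the case $\gamma=-1$, $d\gtrsim m$ of Theorem 1, and it suggested that case. Our construction does not use their result, and covers the other exponents and dimensions.

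## Appendix B. Proof of Proposition 1

*Part 1.* Greedy plays the unit vector along $V_t^\gamma\theta^*$. By induction, this is always $\theta^*$.

*Part 2.* For $\operatorname{Re}\zeta=1/2$, put

$$g(\zeta)=x_t^\top(\zeta I+S_t)^{-1}\theta^*,\qquad g^+(\zeta)=x_t^\top(\zeta I+S_t^+)^{-1}\theta^* .$$

The resolvent identity gives $g=(1+x_t^\top(\zeta I+S_t)^{-1}x_t)g^+$, so $|g|\le3|g^+|$. The $m+1$ actions in $S_t^+$ are exchangeable, and $|\zeta+s|^2\ge2|\zeta|s$ for $s\ge0$. Therefore

$$\mathbb E|g^+|^2=\frac{\mathbb E\|(S_t^+)^{1/2}(\zeta I+S_t^+)^{-1}\theta^*\|^2}{m+1}\le\frac1{2m|\zeta|}.$$

We also have $|g|\le1/|\zeta|$. Cauchy's formula, with the contour closed to the left, gives

$$z_t=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/2}(1-\zeta)^{-\alpha}g(\zeta)\,d\zeta .$$

Hence $\mathbb E|z_t|\lesssim\int_1^\infty y^{-\alpha}\min\{(my)^{-1/2},y^{-1}\}\,dy$. Splitting the integral at $y=m$ proves the claim.

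*Part 3.* For $t\le m$ we have $V_{t+1}=V_t+x_tx_t^\top$. The Sherman–Morrison formula gives

$$\theta^{*\top}(V_t^{-1}-V_{t+1}^{-1})\theta^*=\frac{z_t^2}{1+x_t^\top V_t^{-1}x_t}\ge \frac{z_t^2}2 .$$

Thus $\sum_{t\le m}z_t^2\le2$, and Cauchy–Schwarz finishes the proof. ∎

## Appendix C. Proof of Theorem 1

**Upper bound.** Split the $T$ rounds into at most $2T/m$ windows. By (3) and Cauchy–Schwarz, each window contributes $\lesssim m\psi_\alpha(k)$ to $\sum_t|z_t|$.

**Lower bound for $D\ge1000K$.** Run TreeSweep with the amplitudes of Lemma 3. Consider the $i$-th harvest action at a leaf, and put $s=\sum_{j<i}\xi_j^2\le q$. Let $h(y)=(1+y)^{-\alpha}$. Since $N/10\ge8^{1/\alpha}\cdot2q$ and $1+s\le2q$, we have $h(N/10)\le h(s)/8$. Lemmas 2 and 3 give

$$z_t\ge\frac{\xi_ih(s)}8\ge2^{-\alpha-3}\psi_\alpha(q)\ge2^{-\alpha-3}\psi_\alpha(k).$$

By Lemma 1, at least $T/(16000K)$ rounds are harvest rounds.

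**Lower bound for $D<1000K$.** Take the amplitudes of Lemma 3 with $q=m$. Repeat the block consisting of $m$ zeros followed by the harvest actions $\xi_1e_\star,\dots,\xi_me_\star$, where $e_\star=\theta^*$. At least $T/4$ rounds are harvest rounds. Each has score at least

$$2^{-\alpha}\psi_\alpha(m)\ge2^{-\alpha}\psi_\alpha(k)/\sqrt D\gtrsim\psi_\alpha(k).\qquad∎$$

### C.1 Technical lemmas for Theorem 1

**Lemma 1 (Schedule).** TreeSweep is well defined, its actions lie in $\mathcal B_d$, and $L\le m$. For $T\ge2m$, at least $T/(16000K)$ of the first $T$ rounds are harvest rounds. At a harvest round of leaf $w$, the nonzero actions among the last $m$ are exactly:

- all of LINKS;
- $N\ell(v)^4$ copies of $e_v$ for each node $v$ off the path from $w$ to the root;
- the earlier harvest actions of the current block.

*Proof.* Since $1+H^2\le2^{H+1}$, we have $\|j_\star\|\le1$. Level $\ell$ has $2^{H-\ell}$ nodes, and $\sum_{\ell\ge1}\ell^42^{-\ell}=150$. Thus $L\le301\cdot2^HN$, and LINKS has length at most $152\cdot2^HN$. The sum of these lengths is at most $500K2^Hq\le Dq\le m$.

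Each block has $2^{H-1}q\ge\frac D{2000K}\cdot\frac m{2D}$ harvest rounds. At least $\lfloor T/(2m)\rfloor\ge T/(4m)$ blocks are completed.

At position $i$ of SWEEP, the last $m$ actions are PREP from position $i$ onward, LINKS, the padding, and SWEEP before position $i$. The gate at $v$ is therefore present exactly when the traversal has not yet entered $v$ or has already left it. These are the nodes off the current path. ∎

**Lemma 2 (Coupling to the current leaf).** Let $t$ be the $i$-th harvest round of leaf $w$, and let $s=\sum_{j<i}\xi_j^2$.

(a) For every nonincreasing $h:[0,\infty)\to[0,\infty)$,

$$e_w^\top h(S_t)e_\star\ge\tfrac14h(s)-h(N/10).$$

(b) For every $\lambda>0$, we have $e_w^\top(\lambda I+S_t)^{-1}e_\star>0$.

*Proof.* We work in the span of $e_\star$ and the vectors $e_v$, which is invariant under $S_t$. Write $S_t=S^0+se_we_w^\top$, and let $\mathcal P$ be the path from $w$ to $o$. For a vector $u$ with coordinates $u_\star,u_v$, put $\phi_\star=u_\star$ and $\phi_v=\ell(v)u_v$. By Lemma 1,

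$$u^\top S^0u=N(\phi_\star-\phi_o)^2+\sum_{v\text{ internal}}\kappa_v(\phi_v-\phi_{v'}-\phi_{v''})^2+\sum_{v\notin\mathcal P}g_v\phi_v^2, \tag{4}$$

where $\kappa_v\ge N\ell(v)^2/3$ and $g_v\ge N\ell(v)^2$. Harvests of earlier leaves only increase the coefficients $g_v$.

*Kernel.* The form (4) vanishes at $e_\star+\sum_{v\in\mathcal P}e_v/\ell(v)$. This vector has squared norm at most $1+\pi^2/6<8/3$. Its normalization $u^0$ therefore satisfies $u^0_wu^0_\star\ge3/8$.

*Spectral gap.* Suppose that $u_w=0$, and let $E=u^\top S^0u$. Telescoping upward from $w$, each flow on $\mathcal P\cup\{\star\}$ is a sum of distinct linear forms that appear squared in (4). These are conservation residuals on $\mathcal P$, flows at siblings of nodes of $\mathcal P$, and $\phi_\star-\phi_o$. By Cauchy–Schwarz, the square of each such flow is at most

$$\frac EN\Big(3\sum_{\ell\ge2}\ell^{-2}+\sum_{\ell\ge1}\ell^{-2}+1\Big)\le\frac{5E}N .$$

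Also $\sum_{v\notin\mathcal P}u_v^2\le E/N$. Hence $\|u\|^2\le(1+5\pi^2/6)E/N\le10E/N$. By the Courant–Fischer theorem, all eigenvalues of $S^0$ except the smallest are at least $N/10$. The same holds for $S_t\succeq S^0$.

*Proof of (a).* Let $\lambda_1$ be the smallest eigenvalue of $S_t$, with unit eigenvector $u^1$. Testing with $u^0$ gives $\lambda_1\le s$. Thus

$$\frac N{10}\big(1-\langle u^0,u^1\rangle^2\big)\le u^{1\top}S^0u^1\le s\le q .$$

It follows that

$$\|u^1u^{1\top}-u^0u^{0\top}\|=\sqrt{1-\langle u^0,u^1\rangle^2}\le\sqrt{10/K}\le1/8,$$

so $u^1_wu^1_\star\ge1/4$. This eigenvector contributes at least $h(s)/4$ to $e_w^\top h(S_t)e_\star$. On its orthogonal complement, $h(S_t)$ has norm at most $h(N/10)$.

*Proof of (b).* The vector $u=(\lambda I+S_t)^{-1}e_\star$ minimizes $u^\top(\lambda I+S_t)u-2u_\star$. Positive definiteness gives $\phi_\star=u_\star>0$.

For a node $v$, consider the terms of this objective that involve only the subtree rooted at $v$. Minimizing them over the flows strictly below $v$ leaves $r_v\phi_v^2$, where $r_v>0$ because $\lambda>0$. Hence $\phi_o=N\phi_\star/(N+r_o)>0$.

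At an internal node $v$, the first-order conditions for its children are

$$r_{v'}\phi_{v'}=r_{v''}\phi_{v''}=\kappa_v(\phi_v-\phi_{v'}-\phi_{v''}).$$

Their common value equals $\phi_v/(\kappa_v^{-1}+r_{v'}^{-1}+r_{v''}^{-1})$. Positivity therefore passes from each node to its children, and $u_w>0$. ∎

**Lemma 3 (Amplitudes).** For every $\alpha>0$ and integer $q\ge1$, there are $\xi_1,\dots,\xi_q\in(0,1]$ with

$$\xi_i\Big(1+\sum_{j<i}\xi_j^2\Big)^{-\alpha}\ge2^{-\alpha}\psi_\alpha(q)\qquad\text{for all }i .$$

*Proof.* Take $\xi_i=1$ if $\alpha<1/2$, and $\xi_i=q^{-1/2}$ if $\alpha>1/2$. If $\alpha=1/2$, take $\xi_i^2=\eta(1+\eta)^{i-1}$ with $\eta=\log(eq)/(2q)$. The left side then equals $\sqrt\eta$. Since $\log y\le2\sqrt y/e$, we have $\xi_i^2\le\eta e^{\eta q}\le1$. ∎

## Appendix D. Proof of Theorem 2

Write $\theta=\theta^*$ and $\rho=\rho(\mathcal X)$. By symmetry $|x_t^\top\theta|\le\rho$, so $\theta^\top S_t\theta\le m\rho^2$.

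**Upper bound for $\gamma=-\alpha<0$.** First let $h(s)=(1+s/\lambda)^{-\beta}$ with $\beta,\lambda\ge1$. Put

$$u_t=h(S_t)\theta,\qquad w_t=\theta-u_t,\qquad r=\rho\sqrt{\beta m}.$$

The scalar bounds $(1-h(s))^2\le\beta s/\lambda$, $s^2h(s)^2\le\lambda s$ and $0\le h\le1$ give

$$\|w_t\|\le \frac r{\sqrt\lambda},\qquad|x_t^\top u_t|\le2r,\qquad\|S_t^+u_t\|\le3\sqrt\lambda\,r,\qquad|\theta^\top S_t^+u_t|\le3r^2 .$$

We have $u_t^\top S_s^+u_s=\langle a_t,b_s\rangle$ for

$$a_t=(r,\,-\sqrt\lambda\,w_t),\qquad b_s=\big(\theta^\top S_s^+u_s/r,\ S_s^+u_s/\sqrt\lambda\big).$$

Here $\|a_t\|\le\sqrt2r$ and $\|b_s\|\le3\sqrt2r$. Lemma 4 below and the pointwise bound $2r$ give, for every window $J$,

$$\sum_{t\in J}(x_t^\top u_t)^2\le\min\{240d,4m\}\,r^2 .$$

By Cauchy–Schwarz,

$$\sum_{t\in J}|x_t^\top h(S_t)\theta|\le16m\rho\sqrt{\beta D}. \tag{5}$$

For $\alpha\ge1$, apply (5) with $\beta=\alpha$ and $\lambda=1$. For $\alpha<1$, use

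$$(1+s)^{-\alpha}=\int_1^\infty\frac1{1+s/\lambda}\cdot\frac{\sin\pi\alpha}{\pi\lambda(\lambda-1)^\alpha}\,d\lambda .$$

Setting $s=0$ shows that the second factor is a probability density, so we may average (5) with $\beta=1$. In both cases, summing over windows gives $Z(T)\lesssim\rho\sqrt D$.

**Upper bound for $0<\gamma<1/2$.** We have $1-(1+s)^{-\gamma}\le s/(1+s)$, and hence $(1+s)(1-(1+s)^{-\gamma})^2\le s$. Therefore

$$|z_t|\le\rho+\|V_t^{\gamma-1/2}x_t\|\,\|V_t^{1/2}(I-V_t^{-\gamma})\theta\|\le\rho+\rho\sqrt m\,\|V_t^{\gamma-1/2}x_t\| .$$

Applying (3) with $\alpha=1/2-\gamma$ gives $Z(T)\lesssim\rho\sqrt m\,k^{\gamma-1/2}=\rho\,m^\gamma D^{1/2-\gamma}$.

**Upper bound for $\gamma\ge1/2$.** The function $y\mapsto(1+y^2)^\gamma-1$ is convex and vanishes at zero. Hence $f(s)=((1+s)^\gamma-1)/\sqrt s$, with $f(0)=0$, is nondecreasing. Let $n_t=\min\{m,t-1\}$. Then $\|S_t\|\le n_t$ and $\|S_t^{1/2}\theta\|\le\rho\sqrt{n_t}$, so

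$$|z_t|\le\rho+\|f(S_t)S_t^{1/2}\theta\|\le\rho(1+n_t)^\gamma. \tag{6}$$

**Lower bounds from two actions.** For $\gamma>0$, the set $\{\pm\theta\}$ gives $Z(T)/\rho\ge m^\gamma/2$. For $\gamma<0$, the set $\{\pm\theta/\sqrt m\}$ gives $Z(T)/\rho\ge2^\gamma$. This settles the cases $\gamma\ge1/2$ and $D<1000K$.

In the remaining cases we modify TreeSweep with $\xi_i=1$. We let $\mathcal X$ consist of the resulting $O(d)$ distinct actions and their negatives. The only action of TreeSweep not orthogonal to $\theta$ is $j_\star$, and

$$j_\star^\top\theta=2^{-(H+1)/2}\asymp D^{-1/2}.$$

By Lemma 1, it suffices to bound the harvest scores from below.

**Lower bound for $\gamma=-\alpha<0$.** Multiply every action by $q^{-1/2}$, so that $\rho\asymp(qD)^{-1/2}$. Apply Lemma 2(a) to the unscaled block with $h(y)=(1+y/q)^{-\alpha}$. Every harvest score of the scaled block is at least

$$q^{-1/2}\big(2^{-\alpha-2}-(1+K/10)^{-\alpha}\big)\ge2^{-\alpha-3}q^{-1/2}\gtrsim\rho\sqrt D .$$

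**Lower bound for $0<\gamma<1/2$.** Replace each zero action by $e_\circ$. Replace half of the copies of $j_\star$ by $j_\star+ce_\circ$ and the other half by $j_\star-ce_\circ$, where $c=\sqrt{1-\|j_\star\|^2}$. All actions now have unit norm, and $\rho\asymp D^{-1/2}$. At harvest rounds, $S_t$ changes only by a multiple of $e_\circ e_\circ^\top$, so Lemma 2 still applies.

With $c_\gamma=\sin(\pi\gamma)/\pi$,

$$V_t^\gamma=c_\gamma\int_0^\infty\lambda^{\gamma-1}\big(I-\lambda(\lambda I+V_t)^{-1}\big)\,d\lambda .$$

Since $e_w\perp e_\star$, a harvest round of $w$ satisfies

$$-z_t=c_\gamma\int_0^\infty\lambda^\gamma\,e_w^\top\big((1+\lambda)I+S_t\big)^{-1}e_\star\,d\lambda .$$

The integrand is positive by Lemma 2(b). For $\lambda\in[q,2q]$, Lemma 2(a) bounds the resolvent entry from below by $\frac1{16q}-\frac1{64q}\ge\frac1{32q}$. Hence

$$|z_t|\ge c_\gamma q^\gamma/32\gtrsim\rho\,m^\gamma D^{1/2-\gamma}.\qquad∎$$

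## Appendix E. Proof of Theorem 3

Choose unit vectors $v_t$ such that $u_t=(\lambda I+S_t)^{-1}v_t$ satisfies $x_t^\top u_t=\|(\lambda I+S_t)^{-1}x_t\|$. Then $\|u_t\|\le1/\lambda$ and $\|S_t^+u_t\|\le1+1/\lambda\le2$. Lemma 4 with $a_t=u_t$, $b_s=S_s^+u_s$ and $\Gamma=2/\lambda$ gives (2).

The left side of (2) is also at most $m/\lambda^2$. We may therefore replace $d$ by $D$ in (2). For $\alpha\ge1$, (3) now follows from $V_t^{-2\alpha}\preceq V_t^{-2}$.

For $0<\alpha<1$, there is $c_\alpha>0$ with $v^{-2\alpha}=c_\alpha\int_0^\infty\lambda^{1-2\alpha}(v+\lambda)^{-2}d\lambda$ for all $v>0$. Splitting the integral at $k$ gives

$$\sum_{t\in J}\|V_t^{-\alpha}x_t\|^2\le80c_\alpha D\int_0^k\frac{\lambda^{1-2\alpha}}{1+\lambda}\,d\lambda+c_\alpha m\int_k^\infty\lambda^{-1-2\alpha}\,d\lambda .$$

The right side has order $Dk^{1-2\alpha}$ for $\alpha<1/2$, order $D\log(ek)$ for $\alpha=1/2$, and order $D$ for $\alpha>1/2$. In each case this is $m\psi_\alpha(k)^2$. ∎

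### E.1 Technical lemma for Theorem 3

**Lemma 4 (Factorized potential bound).** Let $J$ be a window, $\Gamma>0$, and $u_t\in\mathbb R^d$ for $t\in J$. Suppose there are Euclidean vectors $a_t,b_t$ such that

$$u_t^\top S_s^+u_s=\langle a_t,b_s\rangle\quad(s,t\in J),\qquad\max_t\|a_t\|\cdot\max_s\|b_s\|\le\Gamma .$$

Then $\sum_{t\in J}(x_t^\top u_t)^2\le40d\,\Gamma$.

*Proof.* After rescaling, we may assume that $\Gamma=1$ and $\|a_t\|,\|b_t\|\le1$. Shift time so that $J=\{1,\dots,n\}$ with $n\le m$. Actions with nonpositive indices may now be nonzero. Write

$$S_t^+=C_t+B_t,\qquad C_t=\sum_{r=1}^tx_rx_r^\top,\qquad B_t=\sum_{r=t-m}^0x_rx_r^\top .$$

Put $p_t=C_tu_t$ and $E=\sum_{t\in J}(x_t^\top u_t)^2$. We may assume $E>0$, and we define the probability weights $\pi_t=(x_t^\top u_t)^2/E$.

*Step 1: singular values of the interaction matrix.* Define $n\times n$ matrices by

$$M_{ts}=u_t^\top p_s,\quad F_{ts}=\langle a_t,b_s\rangle,\quad G_{ts}=u_t^\top C_{\min\{t,s\}}u_s,\quad G'_{ts}=u_t^\top B_{\max\{t,s\}}u_s .$$

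The matrix $G$ is the Gram matrix of the vectors $(\mathbf 1\{r\le t\}\,x_r^\top u_t)_{r\ge1}$. The matrix $G'$ is the Gram matrix of the vectors $(\mathbf 1\{r\ge t-m\}\,x_r^\top u_t)_{r\le0}$. Both are positive semidefinite, and $G_{tt}+G'_{tt}=F_{tt}\le1$.

We have $M_{ts}=G_{ts}$ for $s\le t$, and $M_{ts}=F_{ts}-G'_{ts}$ for $s\ge t$. With $\mathcal H(X)_{ts}=\operatorname{sgn}(s-t)X_{ts}$, this reads

$$2M=(F-G'+G)+\mathcal H(F-G'-G).$$

Let a tilde denote multiplication of the $(t,s)$ entry by $\sqrt{\pi_t\pi_s}$. This operation commutes with $\mathcal H$. The matrix $\widetilde F$ is a product of two matrices of Frobenius norm at most $1$, and $\operatorname{tr}\widetilde G+\operatorname{tr}\widetilde G'\le1$. Hence $\|\widetilde F-\widetilde G'\pm\widetilde G\|_{\rm tr}\le2$. Weyl's inequality and Lemma 5 give

$$\sigma_j(\widetilde M)\le\frac12\cdot\frac{2+48}{\lceil j/2\rceil}\le\frac{50}j. \tag{7}$$

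*Step 2: an adapted potential.* Let $\Sigma=\sum_t\pi_tu_tu_t^\top$ and $\Pi=\sum_t\pi_tp_tp_t^\top$. The nonzero eigenvalues of $\Sigma\Pi$ are the nonzero numbers $\sigma_j(\widetilde M)^2$. For $\varepsilon>0$, set

$$P=\tfrac1d(\Sigma+\varepsilon I)^{-1},\qquad Q=d(\Pi+\varepsilon I).$$

Then

$$\sum_t\pi_tu_t^\top Pu_t\le1,\qquad\sum_t\pi_tp_t^\top Q^{-1}p_t\le1. \tag{8}$$

With $C_0=0$, $X_t=C_t+P$ and $Y=P+Q$, define

$$\Phi_t=\log\det(X_t+Y)-\log\det X_t\ge0 .$$

By (7) and $d^d/d!\le e^d$,

$$\lim_{\varepsilon\to0}\Phi_0=\log\det(2I+d^2\Sigma\Pi)\le\sum_{j=1}^d\log\frac{2502\,d^2}{j^2}\le d(\log2502+2)\le10d. \tag{9}$$

*Step 3: decrease of the potential.* Put $a=x_t^\top X_t^{-1}x_t$ and $b=x_t^\top(X_t+Y)^{-1}x_t$, so that $0\le b\le a<1$. The matrix determinant lemma and the identity $X^{-1}-(X+Y)^{-1}=(X+XY^{-1}X)^{-1}$ give

$$\Phi_{t-1}-\Phi_t=\log\frac{1-b}{1-a}\ge a-b=x_t^\top(X_t+X_tY^{-1}X_t)^{-1}x_t .$$

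By Cauchy–Schwarz,

$$(x_t^\top u_t)^2\le\omega_t(\Phi_{t-1}-\Phi_t),\qquad\text{where }\omega_t=u_t^\top(X_t+X_tY^{-1}X_t)u_t .$$

For positive definite $P,Q$ and any vectors $y,y'$, we have $(y+y')^\top(P+Q)^{-1}(y+y')\le y^\top P^{-1}y+y'^\top Q^{-1}y'$. Apply this to $X_tu_t=Pu_t+p_t$. Since $u_t^\top C_tu_t\le1$, we obtain

$$\omega_t\le1+2u_t^\top Pu_t+p_t^\top Q^{-1}p_t .$$

By (8), $\sum_t\pi_t\omega_t\le4$. Therefore

$$\sqrt E=\sum_t\sqrt{\pi_t}\,|x_t^\top u_t|\le\sum_t\sqrt{\pi_t\omega_t}\,\sqrt{\Phi_{t-1}-\Phi_t}\le\sqrt{4\Phi_0}.$$

Letting $\varepsilon\to0$ and using (9) gives $E\le40d$. ∎

## Appendix F. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Greedy first plays some $x^*$ with $x^{*\top}\theta^*=\rho$. If the memory holds $n\ge1$ copies of $x^*$ and nothing else, the score of $x$ is

$$x^\top\theta^*+\big((1+n)^\gamma-1\big)\rho\,x^\top x^* .$$

This is uniquely maximized at $x=x^*$. Greedy thus repeats $x^*$ and has $z_t=\rho(1+\min\{m,t-1\})^\gamma$.

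For $\gamma\ge1/2$, this meets the bound (6) in every round, which proves part 1. For $T\ge2m$, the average score of greedy has order $\rho m^\gamma$. Part 2 then follows from Theorem 2, whose lower bound uses unit vectors. ∎

*Proof of Corollary 2.* For $T_0$ rounds, cycle through the standard basis with independent uniform signs. These rounds have expected reward zero. The memory matrix is diagonal, so a play of coordinate $i$ has conditional mean $b_t\theta_i^*$, where $b_t$ is known and $|b_t|\ge(2+m/d)^{-\alpha}$.

Let $\hat\theta_i$ be the average of $y_t/b_t$ over the plays of coordinate $i$. Then $\mathbb E\|\hat\theta-\theta^*\|^2\le1/4$. Let $e_\star$ be a unit vector nearest to $\hat\theta$. Since $\|e_\star-\theta^*\|\le2\|\hat\theta-\theta^*\|$, we have $\mathbb E\,e_\star^\top\theta^*\ge1/2$.

Now run the cyclic policy of Appendix C with this $e_\star$ in place of $\theta^*$. Multiply all the vectors $e_v$ by one common uniform sign, and multiply each non-harvest action by its own independent uniform sign. Non-harvest rounds then have expected reward zero.

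At a harvest round, let $f_t=V_t^\gamma x_t$. The number $f_t^\top e_\star$ is deterministic, and it is $\gtrsim\psi_\alpha(k)$ by Appendix C. Changing the common sign negates the component of $f_t$ orthogonal to $e_\star$. Hence

$$\mathbb Ey_t=(f_t^\top e_\star)\,\mathbb E\,e_\star^\top\theta^*\gtrsim\psi_\alpha(k).$$

Since $T-T_0\ge\max\{T/2,2m\}$, there are $\gtrsim T$ harvest rounds. The upper bound of Theorem 1 gives the reward guarantee.

Finally, a Householder reflection completes $e_\star$ to an orthonormal basis. Each action has at most three nonzero coordinates in that basis, so it can be produced in $O(d)$ operations. ∎

## Appendix G. Auxiliary Lemma

The following is the classical weak-type bound for triangular truncation, which goes back to Matsaev; see Gohberg and Krein (1970). We include a proof to fix the constant.

**Lemma 5.** For a complex square matrix $X$, let $\mathcal H(X)_{ts}=\operatorname{sgn}(s-t)X_{ts}$. Then $\sigma_j(\mathcal H(X))\le24\|X\|_{\rm tr}/j$ for all $j$.

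*Proof.* First let $G\succeq0$ and $W=\mathcal H(G)$. The matrix $W$ is skew-Hermitian, and $G+W$ is upper triangular with the same diagonal as $G$.

If $A+A^*\succ0$, then $\operatorname{Re}g^*A^{-1}g\ge0$ for every $g$, so

$$|\det(A+gg^*)|=|\det A|\,|1+g^*A^{-1}g|\ge|\det A| .$$

For $\tau>0$, add $\tau G$ to $I+\tau W$ one rank-one term at a time. This gives

$$\prod_i\big(1+\tau^2\sigma_i(W)^2\big)^{1/2}=|\det(I+\tau W)|\le|\det(I+\tau W+\tau G)|\le e^{\tau\operatorname{tr}G}.$$

If $\sigma_j(W)>0$, take $\tau=1/\sigma_j(W)$. The left side is then at least $2^{j/2}$, so $\sigma_j(W)\le3\operatorname{tr}G/j$.

In general, write $X=G_1-G_2+iG_3-iG_4$ with $G_l\succeq0$ and $\sum_l\operatorname{tr}G_l\le2\|X\|_{\rm tr}$. Weyl's inequality gives

$$\sigma_j(\mathcal H(X))\le\sum_{l=1}^4\sigma_{\lceil j/4\rceil}(\mathcal H(G_l))\le\frac{24\|X\|_{\rm tr}}j.\qquad∎$$
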